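\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{\textbf{Identifiability of interaction and diffusion kernels in multi-agent systems with arbitrary hidden pairings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the kernels of a stochastic binary-interaction model when nothing is known about how agents choose their partners. The pairs are not observed, and they may depend on the states, on the past and on hidden variables. The conditional moments used by regression methods then fail to determine the kernels. We prove that the joint law of the position and the increment of a single agent determines the drift kernel, the nonlocal diffusion kernel and the law of the hidden pairs. This holds for radial kernels with strictly monotone diffusion, under a H\"older condition whose exponent is sharp and, in dimension one, a mild further condition. It also holds for non-radial monotone drifts with local diffusion. All three unknowns can therefore be estimated from one trajectory, uniformly over all pairing mechanisms. For radial drifts with local diffusion we determine the minimax rates from one time step, jointly in the number of agents $N$ and the step $\dt$. In that setting the drift can be recovered exactly when $\log(1/\dt)=o(\log N)$.
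\end{abstract}

\section{Introduction}
Learning the laws of a multi-agent system from its trajectories has become a well developed inverse problem. The variational approach of \cite{BFHM} was followed by nonparametric estimators with statistical guarantees \cite{LZTM,LMT} and by optimal rates under a coercivity condition \cite{WSL}. For large populations, identifiability and rates were studied in \cite{LL,BPZ,CLP}, and interactions in the diffusion coefficient in \cite{APP}. In these works the weights with which an agent feels the others are known. Unknown but fixed weights are treated in \cite{LWLM}.

Kinetic models of social behavior are built on binary encounters \cite{Tos,PT}, and these are rarely recorded. Albi, Alla and Calzola \cite{AAC} posed the problem of recovering the drift and diffusion kernels of such a model from one trajectory with unobserved pairs. Their two algorithms regress the first two moments of the increments on averages over a uniformly random partner, and their bound on the reconstructed drift assumes coercivity. Thus the pairs are hidden, but their law is known. In applications this law is itself unknown, since agents tend to meet others who resemble them. Selection and influence are known to be confounded in general \cite{ST}. Model-based inference with unobserved interactions has been developed in \cite{MDB,Tho}, and the loss of correspondences within independent pairs is the broken sample problem \cite{JWX,BSS}. To our knowledge, it has not been established whether the kernels can be identified when the pairing mechanism is unrestricted.

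In this work we show that they can, and that the law of the pairs is identified as well. We use only one property of the pairing: if $i$ meets $j$, then $j$ meets $i$. No uniformity, independence, stationarity or coercivity is required. The main result, Theorem~\ref{thm:main}, concerns radial kernels with nonlocal diffusion. Here the increment of an agent is a Gaussian mixture in which both means and variances are unknown, and such a mixture need not determine its components. We turn the difference of two explanations of the data into a compactly supported solution of a heat equation. The partners of an agent at the edge of the population all lie on one side of it, and for such agents unique continuation forces this solution to vanish. Theorem~\ref{thm:nonradial} treats non-radial drifts. Theorem~\ref{thm:cons} gives uniform consistency from a single trajectory, and Theorem~\ref{thm:rates} gives matching upper and lower error bounds for local diffusion.

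Several tools have earlier sources. Continuous Gaussian mixtures with unknown mean and variance functions were studied in \cite{BK}. Our potential-theoretic lemma is in the spirit of Runge approximation for the heat equation \cite{Jon} and of balayage \cite{Doob}, and our counterexample stops Brownian motion on a space-time boundary as in \cite{Root}. Identity \eqref{eq:loss} is analogous to score matching \cite{Hyv}. The rate analysis uses denoised moments and Gauss quadrature \cite{WY}, and its lower bounds use the theorem of Han and Niles-Weed on permutation mixtures \cite{HNW}. The scale $\log\log N/\log N$ also appears in uncoupled isotonic regression \cite{RW} and in variance estimation with bounded means \cite{Kot}.

The paper proceeds as follows. Section~\ref{sec:model} introduces the model, Section~\ref{sec:id} the identifiability theorems, and Section~\ref{sec:err} the error estimates. Section~\ref{sec:ex} tests the hypotheses on two examples, and Section~\ref{sec:concl} concludes. The two longer proofs are given in the appendices.

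\section{Binary interactions with arbitrary hidden pairings}\label{sec:model}
Let $\Omega\subset\R^d$ be compact and convex, with non-empty interior and diameter $R$, and let $0<\dt\le1$. As in \cite{AAC}, the states $X^n=(x_1^n,\dots,x_N^n)$ evolve by
\begin{equation}\label{eq:dyn}
x_i^{n+1}=x_i^n+\dt\,P(x_i^n,x_j^n)(x_j^n-x_i^n)+\sqrt{\dt}\,D(x_i^n,x_j^n)\,\xi_i^n,\qquad j=j_n(i).
\end{equation}
Here $P$ is symmetric, $D\ge0$, and the $\xi_i^n$ are independent standard Gaussian vectors. The pairing $j_n$ is an involution of $\{1,\dots,N\}$. Its fixed points are agents who meet nobody and only diffuse.

A \emph{pairing mechanism} is any way of generating the $j_n$ such that the noise of step $n$ is independent of $X^0$, of $j_0,\dots,j_n$ and of the earlier noise. This includes uniform matchings, state-dependent selection, hidden time-varying networks and adversarial choices. Only the states are observed.

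\subsection{The inverse problem}
A \emph{pair law} is a probability measure $\gamma$ on $\Omega\times\Omega$ that is invariant under $(x,y)\mapsto(y,x)$. For $(x,y)\sim\gamma$ and an independent standard Gaussian $\xi$, set
\[
a=P(x,y)(y-x),\qquad v=D(x,y)^2/\dt,\qquad z=a+\sqrt v\,\xi .
\]
Thus $z$ is the increment divided by $\dt$. We write $\F(P,D,\gamma)$ for the law of $(x,z)$. This is what the data estimate, with $\gamma$ equal to the empirical law of the pairs that actually met. The problem is to invert $\F$ with all three arguments unknown. Quantities attached to a second triple carry a tilde.

\begin{remark}\label{rem:mom}
Two conditional moments are not enough. Let $d=1$, let $P,D$ be continuous functions of $r=|x-y|$ with $D>0$, and let $\theta<1$ be close to $1$. Obtain $\tilde\gamma$ from $\gamma$ by cancelling each encounter with probability $1-\theta$, and put
\[
\tilde P=P/\theta,\qquad \tilde v(r)=v(0)+\frac{v(r)-v(0)}{\theta}-\frac{1-\theta}{\theta^2}\,r^2P(r)^2 .
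\]
Then $\E[z\mid x]$ and $\E[z^2\mid x]$ are unchanged. These moments cannot distinguish rare strong encounters from frequent weak ones.
\end{remark}

\subsection{An exchange identity}
Let $\psi$ be a bounded vector field with $\psi(y,x)=-\psi(x,y)$. The symmetry of $\gamma$ gives $\int x\cdot\psi\,d\gamma=-\int y\cdot\psi\,d\gamma$, and hence
\begin{equation}\label{eq:exch}
\int (y-x)\cdot\psi\,d\gamma=-2\int x\cdot\psi\,d\gamma .
\end{equation}
In particular, if $y-x=U(a)$ for some map $U$, then every locally bounded odd field $\psi(a)$ satisfies
\begin{equation}\label{eq:loss}
\int|\psi(a)-U(a)|^2d\gamma=\int\bigl(|\psi(a)|^2+4x\cdot\psi(a)\bigr)d\gamma+\int|y-x|^2d\gamma .
\end{equation}
Up to a constant, the least-squares loss for the displacement of the partner is therefore a function of the law of $(x,a)$ alone.

\section{Identification of drift and diffusion interaction kernels}\label{sec:id}
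Pairs with $a=0$ exert no influence, so we can only hope to recover the others. We say that two triples \emph{coincide} if
\[
\gamma|_{\{a\ne0\}}=\tilde\gamma|_{\{\tilde a\ne0\}},\qquad\text{and}\qquad P=\tilde P,\quad D=\tilde D\quad\text{a.e. for this measure.}
\]

\subsection{Radial kernels with nonlocal diffusion}
For radial kernels we write $k(r)=rP(r)$ and $v(r)=D(r)^2/\dt$, and assume the following.
\begin{itemize}
\item[(H1)] $P$ and $D$ are continuous on $[0,R]$, $D$ is strictly monotone, and for some $L$
\begin{equation}\label{eq:holder}
|k(r)-k(r')|^2\le L\,|v(r)-v(r')|,\qquad r,r'\in[0,R].
\end{equation}
\end{itemize}
For instance, let $D>0$ be $C^2$, with $D'\neq0$ on $(0,R]$ and $(D'(0),D''(0))\ne(0,0)$. Then (H1) holds for every Lipschitz $P$. Attraction-repulsion and Cucker--Smale type drifts are allowed.

\begin{theorem}\label{thm:main}
Let $(P,D)$ and $(\tilde P,\tilde D)$ satisfy {\rm(H1)}. If $d=1$, assume in addition that $P,\tilde P\ge0$, or that $P,D^2,\tilde P,\tilde D^2$ are piecewise polynomial. Let $\gamma,\tilde\gamma$ be arbitrary pair laws with
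\[
\F(P,D,\gamma)=\F(\tilde P,\tilde D,\tilde\gamma).
\]
Then the two triples coincide. If $P$ and $\tilde P$ do not vanish, then moreover $\gamma=\tilde\gamma$ and $D=\tilde D$ $\gamma$-a.e.
\end{theorem}

The proof is in Appendix~\ref{app:A}. The pair laws may be singular, the directions of monotonicity of $D$ and $\tilde D$ may differ, and no value of either kernel is prescribed. The piecewise linear spaces used for $P$ and $D^2$ in \cite{AAC} meet the additional condition in dimension one.

\subsection{Non-radial kernels with local diffusion}
When the diffusion depends only on the state of the agent, radial symmetry can be dropped.
\begin{itemize}
\item[(H2)] $D(x,y)=D(x)$ and $P\ge0$ are bounded Borel functions. If the segment $[x_2,y_2]$ is properly contained in $[x_1,y_1]$ and $P(x_1,y_1)>0$, then $|a(x_2,y_2)|<|a(x_1,y_1)|$.
\end{itemize}
This includes the bounded confidence kernel $P=\mathbf 1_{\{|x-y|<r_0\}}$ of \cite[Section 5, Test 1]{AAC}.

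\begin{theorem}\label{thm:nonradial}
The conclusions of Theorem~\ref{thm:main} hold in every dimension if both pairs of kernels satisfy {\rm(H2)} instead.
\end{theorem}

\begin{proof}
Given $x$, the variable $z$ is the sum of a bounded variable and an independent $N(0,v(x)I)$ variable. If $v(x)<\tilde v(x)$, cancelling the common Gaussian factor would show that the bounded law of $a$ given $x$ has a Gaussian factor, which is impossible. By symmetry $D=\tilde D$ almost everywhere. Cancelling the noise shows that $(x,a)$ has the same law in both models.

Work on $\{a\neq0\}$. The points $x$ and $y$ have the same projection $w$ on $a^\perp$. Put $\alpha=x\cdot a/|a|$ and $\beta=y\cdot a/|a|$, so that $\beta>\alpha$. Since $(y,a)$ has the law of $(x,-a)$, the conditional laws of $\alpha$ and of $\beta$ given $(a,w)$ are both determined by the data.

Two pairs with the same $(a,w)$ cannot satisfy $\alpha_1<\alpha_2$ and $\beta_1>\beta_2$, because they would be nested segments with equal $|a|$. The conditional coupling of $\alpha$ and $\beta$ is thus carried by a monotone set, and so it is the quantile coupling of its marginals. This determines the law of $(x,y,a)$ on $\{a\ne0\}$. If $P,\tilde P>0$, then $a=0$ means $y=x$, and the whole law is determined.
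\end{proof}

\section{Error estimates for the reconstructed kernels}\label{sec:err}
\subsection{Consistency from a single trajectory}
To keep the agents in $\Omega$ over $M$ steps, we compose \eqref{eq:dyn} with the nearest-point projection $\Pi$ onto $\Omega$. Let $\F_\Pi(P,D,\gamma)$ be the law of $(x,\Pi(x+\dt\,z))$, and set
\[
\widehat\F=\frac1{NM}\sum_{n<M}\sum_i\delta_{(x_i^n,x_i^{n+1})},\qquad
\gamma_{N,M}=\frac1{NM}\sum_{n<M}\sum_i\delta_{(x_i^n,x_{j_n(i)}^n)} .
\]
The first measure is observed and the second is hidden. Let $\mathcal A\subset C(\Omega\times\Omega)^2$ be a compact set of pairs of strictly positive kernels, all satisfying (H1) or all satisfying (H2). Let $(\widehat P,\widehat D,\widehat\gamma)$ be a measurable minimizer of the Wasserstein distance $W_1(\widehat\F,\F_\Pi(P,D,\gamma))$ over $\mathcal A$ and all pair laws.

\begin{theorem}\label{thm:cons}
Fix $\dt$. As $NM\to\infty$,
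\[
\sup\ \E\Bigl[W_1(\widehat\gamma,\gamma_{N,M})+\int\bigl(|x-y|\,|\widehat P-P|+|\widehat D-D|\bigr)\,d\gamma_{N,M}\Bigr]\longrightarrow0,
\]
where the supremum is over $(P,D)\in\mathcal A$, all initial states in $\Omega^N$ and all pairing mechanisms.
\end{theorem}

\begin{proof}
For $|g|\le1$, the integral of $g$ against $\widehat\F-\F_\Pi(P,D,\gamma_{N,M})$ is an average of $NM$ orthogonal centered terms of variance at most $1$. Covering the $1$-Lipschitz functions by a finite net gives $\E W_1(\widehat\F,\F_\Pi(P,D,\gamma_{N,M}))\to0$ uniformly. By minimality, the expected distance between the images under $\F_\Pi$ of the true and the estimated triple also tends to zero uniformly.

On an event $\{x\in E\}$, the variable $x+\dt\,z$ has a real-analytic density, because $D$ is bounded below. The restriction of this density to the interior of $\Omega$ is not affected by $\Pi$. Hence $\F_\Pi$ determines $\F$.

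The loss in the statement is a continuous function of two triples ranging in a compact space. By Theorems~\ref{thm:main} and~\ref{thm:nonradial}, it vanishes wherever the continuous function $W_1(\F_\Pi,\tilde\F_\Pi)$ does. For each $\eps>0$ it is therefore at most $\eps+C_\eps W_1(\F_\Pi,\tilde\F_\Pi)$, and the claim follows.
\end{proof}

\subsection{Minimax rates for local diffusion}
Let $\Omega=[-1,1]^d$, and suppose that we observe one step of \eqref{eq:dyn}, without projection, from a deterministic $X^0=(x_i)\in\Omega^N$. Fix an integer $s\ge2$ and $\Lambda\ge2$. The drift is radial, and $k(r)=rP(r)$ belongs to the class $\mathcal K_s$ of odd functions on $\R$ with
\[
\Lambda^{-1}\le k'\le\Lambda,\qquad \|k^{(l)}\|_{L^\infty}\le\Lambda\quad(2\le l\le s).
\]
The diffusion belongs to the class $\mathcal D$ of $\Lambda$-Lipschitz functions $D:\Omega\to[\Lambda^{-1},\Lambda]$. With $r_i=|x_{j_0(i)}-x_i|$, define
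\[
\mathcal E_P=\frac1N\sum_i|\widehat k(r_i)-k(r_i)|^2,\qquad
\mathcal E_D=\frac1N\sum_i|\widehat D(x_i)^2-D(x_i)^2|,\qquad
\eps_N=\frac{\log(\dt^{-1}\log N)}{\log N}.
\]
Below, the infimum is over all estimators. The supremum is over $\mathcal K_s$, $\mathcal D$, all $X^0$ and all pairing mechanisms.

\begin{theorem}\label{thm:rates}
There are $N_0$ and $c_0>0$ such that the following holds for $N\ge N_0$ and $\eps_N\le c_0$. All constants depend only on $d,s,\Lambda$.
\begin{itemize}
\item[(a)] If $D$ is known, then $\inf\sup\E\,\mathcal E_P\asymp\eps_N^{2s}$.
\item[(b)] If $D$ is unknown, then $\inf\sup\E\,\mathcal E_P\asymp\eps_N$ and $\inf\sup\E\,\mathcal E_D\asymp\dt\,\eps_N$.
\end{itemize}
The lower bounds hold for every $\dt\in(0,1]$, with $\min(\eps_N,1)$ in place of $\eps_N$.
\end{theorem}

The proof is in Appendix~\ref{app:B}. In both cases, uniformly consistent recovery of the drift is possible if and only if $\log(1/\dt)=o(\log N)$. It fails along every mean-field scaling $\dt=N^{-\alpha}$, $\alpha>0$. Part (b) also shows that an unknown diffusion removes the benefit of additional smoothness of the drift.

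\begin{remark}
The logarithms come from the Gaussian noise. Suppose instead that $\xi$ has characteristic function $(1+|\zeta|^2/2)^{-1}$ and that $v$ is a known constant. Then $f(z)-\frac v2\Delta f(z)$ is an unbiased estimator of $f(a)$.

Restrict $\mathcal K_s$ so that the maps $U(a)=k^{-1}(|a|)\,a/|a|$, multiplied by a fixed smooth radial cutoff equal to $1$ on the range of $a$, are bounded in $C^{d+3}$. Minimize over these maps the resulting unbiased estimate of the first integral on the right of \eqref{eq:loss}. By Fourier inversion, the expected uniform error of this estimate is at most $CN^{-1/2}\int(1+v|\zeta|^2)(1+|\zeta|)^{-d-3}d\zeta$. Hence $\E\,\mathcal E_P\le C(1+v)N^{-1/2}$ for every pairing mechanism.
\end{remark}

\section{Examples on the role of the hypotheses}\label{sec:ex}
\paragraph{Example 1: the exponent in \eqref{eq:holder} is sharp}
Let $\beta>2$ and $c>2^\beta$, and let $\Omega$ be the ball of radius $1/2$ centered at $0$, in any dimension. Take
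\[
k(r)=r(1-r),\quad v(r)=c-r^\beta,\qquad \tilde k(r)=2r|1-2r|,\quad\tilde v(r)=c-(2r)^\beta .
\]
Both models have non-negative drift kernels and satisfy (H1) with the exponent $2$ replaced by $\beta$.

Let $B$ be a Brownian motion in $\R^d$ and let $\tau=\inf\{t>0:|B_t|\ge k(t^{1/\beta})\}$. The law of the iterated logarithm and $k(1)=0$ give $0<\tau<1$ almost surely. Put $u=\tau^{1/\beta}B_\tau/|B_\tau|$. The pair $(-u/2,u/2)$ has $a=B_\tau$ and $v=c-\tau$. By the strong Markov property, its increment satisfies $z\sim N(0,cI)$.

Let $\gamma$ be the equal mixture of the laws of $(-u/2,u/2)$ and $(0,0)$. Let $\tilde\gamma$ be the equal mixture of the laws of $(-u/2,0)$ and $(0,-u/2)$. An agent at $-u/2$ has the same $(a,v)$ in both models, and an agent at $0$ has $z\sim N(0,cI)$ in both. So $\F=\tilde\F$, although the triples do not coincide.

\paragraph{Example 2: nonlocal diffusion helps}
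Let $D$ be constant, and suppose that $k(r_1)=k(r_2)>0$ with $r_1<r_2$, as happens for $P(r)=(1+r^2)^{-2}$. Place four agents on a line at $\pm r_1/2$ and $\pm r_2/2$, and pair opposite agents. The same drifts arise if $-r_1/2$ is paired with $r_2/2$, $-r_2/2$ is paired with $r_1/2$, and $\tilde P\equiv2k(r_1)/(r_1+r_2)$.

The monotonicity in (H2) can therefore not be dropped. By Theorem~\ref{thm:main}, the same drift kernel becomes identifiable when the diffusion satisfies (H1).

\section{Conclusions}\label{sec:concl}
We have shown that, in a binary-interaction model, the trajectories of the agents separate the rule of interaction from the choice of partners, even when that choice is arbitrary. The information lies beyond the two moments that survive in the Fokker--Planck limit, and Theorem~\ref{thm:rates} measures how it is lost as $\dt\to0$.

Some questions remain open. For nonlocal diffusion we prove uniform consistency but no rate, and the sharp rates concern a single time step. We do not treat non-monotone or anisotropic nonlocal diffusions, such as those in Tests 3 and 5 of \cite{AAC}. Finally, our estimators are defined by global minimization, and we make no claim about their computational cost.

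\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:A}
We call the last coordinate of $\R^d\times\R$ the \emph{level}. Let $G_s$ be the density of $N(0,sI)$. Under $\mathbb P_p$, with $p=(a,v)$, let $Y_s=(a+B_s,v-s)$, where $B$ is a Brownian motion.

\begin{lemma}\label{lem:pot}
Let $\nu$ be a finite signed measure with compact support in $\R^d\times\R$ such that
\begin{equation}\label{eq:null}
\int e^{i\zeta\cdot a-v|\zeta|^2/2}\,d\nu(a,v)=0\qquad\text{for all }\zeta\in\R^d .
\end{equation}
Set $\Phi(b,t)=\int_{\{v>t\}}G_{v-t}(b-a)\,d\nu(a,v)$ and $S_t=\{a:(a,t)\in\supp\nu\}$.
\begin{itemize}
\item[(i)] $\Phi$ is integrable, has compact support, and satisfies $-(\partial_t+\frac12\Delta)\Phi=\nu$.
\item[(ii)] $\Phi(\cdot,t)$ vanishes on the unbounded components of $\R^d\setminus S_t$.
\item[(iii)] Let $Z\supset\supp\Phi$ be closed and bounded in the first $d$ coordinates, and let $\tau=\inf\{s\ge0:Y_s\notin Z\}$. Then $\int\mathbb P_p(Y_\tau\in\cdot\,)\,d\nu(p)=0$.
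\end{itemize}
\end{lemma}

\begin{proof}
(i) The equation holds because $G$ is the fundamental solution of the heat equation, and $\|\Phi(\cdot,t)\|_{L^1}\le\|\nu\|$. The Fourier transform of $\Phi(\cdot,t)$ is entire, and by \eqref{eq:null} it equals
\[
\int_{\{v>t\}}e^{i\zeta\cdot a-(v-t)\zeta\cdot\zeta/2}\,d\nu=-\int_{\{v\le t\}}e^{i\zeta\cdot a-(v-t)\zeta\cdot\zeta/2}\,d\nu,\qquad\zeta\in\mathbb C^d .
\]
It vanishes when $t$ is above or below all the levels of $\supp\nu$. Using the left side when $\operatorname{Re}(\zeta\cdot\zeta)\ge0$ and the right side otherwise, we bound it by $\|\nu\|e^{A|\operatorname{Im}\zeta|}$, where $A$ bounds $|a|$ on $\supp\nu$. By the Paley--Wiener--Schwartz theorem, $\Phi(\cdot,t)$ is supported in $\{|b|\le A\}$.

(ii) If $b\notin S_t$, there is $\delta>0$ such that $|a-b|\ge\delta$ whenever $(a,v)\in\supp\nu$ and $|v-t|\le\delta$. Hence $G_{v-t}(b'-a)$ is bounded on $\supp\nu\cap\{v>t\}$, uniformly for complex $b'$ near $b$. So $\Phi(\cdot,t)$ is real-analytic outside $S_t$, and (ii) follows from (i).

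(iii) Let $g$ be bounded and continuous, and let $\tau_\eps$ be the exit time from the open $\eps$-neighborhood of $Z$. The function $h(p)=\E_p\,g(Y_{\tau_\eps})$ is smooth in that neighborhood and solves $\partial_th=\frac12\Delta h$ there \cite{Doob}. By (i), $\int h\,d\nu=\int\Phi\,(\partial_t-\frac12\Delta)h=0$. As $\eps\downarrow0$ we have $\tau_\eps\downarrow\tau$, and bounded convergence concludes the proof.
\end{proof}

We will use that $\limsup_{s\downarrow0}e\cdot B_s/\sqrt s=+\infty$ almost surely, for every unit vector $e$. It has the following consequence.
\begin{itemize}
\item[(R)] Let $\rho\ge0$ be $\frac12$-H\"older. Started on the surface $\{|a|=\rho(v)\}$, the process $Y$ leaves $\{|a|\le\rho(v)\}$ immediately. If $d=1$, it also crosses the curve $\{a=-\rho(v)\}$ immediately in both directions when started on it.
\end{itemize}
For $x\ne y$ write $\omega=(y-x)/|y-x|$.

\begin{lemma}\label{lem:edge}
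Let $\sigma\ne0$ be a finite symmetric measure on $\Omega\times\Omega$, carried by $\{|y-x|\ge r_0\}$ for some $r_0>0$. Then there is a Borel set $E$ such that $\sigma(E\times\Omega)>0$ and $\omega\cdot e_1\le\frac12$ $\sigma$-a.e. on $E\times\Omega$.
\end{lemma}

\begin{proof}
Let $H$ be the essential supremum of $x\cdot e_1$ under $\sigma$, and let $E=\{x\in\Omega:x\cdot e_1>H-r_0/2\}$. By symmetry $y\cdot e_1\le H$ almost everywhere. So $(y-x)\cdot e_1<r_0/2$ for almost every pair with $x\in E$.
\end{proof}

\paragraph{Notation}
Let $\kappa=k\circ v^{-1}$ on $v([0,R])$, extended to $\R$ by constants, and let $\rho=|\kappa|$. By \eqref{eq:holder} both functions are $\frac12$-H\"older. A pair of level $t$ has $a=\kappa(t)\omega$, and $\rho(v(0))=0$.

Let $\mu$ be the law of $(x,a,v)$ under $\gamma$. For Borel $E\subset\Omega$, set $\mu_E=\mu(E\times\cdot\,)$ and $\nu_E=\mu_E-\tilde\mu_E$. Since $\F=\tilde\F$, every $\nu_E$ satisfies \eqref{eq:null}. We denote its potential by $\Phi_E$.

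Let $\lambda$ be the distribution of the level under $\mu+\tilde\mu$, and let $O$ be the open set $\{t:\rho(t)\ne\tilde\rho(t)\}$. At levels in $O$, the measures $\mu_E$ and $\tilde\mu_E$ are mutually singular. Hence
\begin{equation}\label{eq:sing}
J\subset O,\quad\nu_E=0\text{ on }\R^d\times J\quad\Longrightarrow\quad(\mu_E+\tilde\mu_E)(\R^d\times J)=0 .
\end{equation}
The two members of a pair have the same level. Suppose that $\lambda(J)>0$ and that the closure of $J$ avoids $v(0)$ and $\tilde v(0)$. Then Lemma~\ref{lem:edge} applies to the sum of the restrictions of $\gamma$ and $\tilde\gamma$ to the pairs with level in $J$. We call the resulting set $E$ an \emph{edge set} for $J$. Our first goal is to prove that $\lambda(O)=0$.

\paragraph{Proof that $\lambda(O)=0$ for $d\ge2$}
Let $J$ be an open interval with closure in $O\setminus\{v(0),\tilde v(0)\}$. Suppose that $\lambda(J)>0$, and let $E$ be an edge set for $J$. For $t\in J$, the slice $S_t$ of $\supp\nu_E$ lies in
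\[
\{\kappa(t)\omega:\omega\cdot e_1\le\tfrac12\}\cup\{\tilde\kappa(t)\omega:\omega\cdot e_1\le\tfrac12\}.
\]
These are two concentric spheres of different radii, each with a cap removed; one of them may reduce to the origin. The complement of their union is connected and has full measure. By Lemma~\ref{lem:pot}(ii), $\Phi_E=0$ a.e. on $\R^d\times J$. So $\nu_E=0$ there, which contradicts \eqref{eq:sing}.

Thus $\lambda|_O$ is carried by at most two points. Let $t_0\in O$ be one of them and take $E=\Omega$. The slice $S_t$ is empty for all $t\ne t_0$ near $t_0$. So $\Phi_\Omega$, and hence $\nu_\Omega$, vanishes near the level $t_0$. By \eqref{eq:sing}, $\lambda(\{t_0\})=0$.

\paragraph{Proof that $\lambda(O)=0$ for $d=1$}
Put $\rho_+=\max(\rho,\tilde\rho)$, $\rho_-=\min(\rho,\tilde\rho)$ and $Z_+=\{(a,t):|a|\le\rho_+(t)\}$. By Lemma~\ref{lem:pot}(ii), $Z_+$ contains the support of every $\Phi_E$.

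We first show that only finitely many components of $O$ carry $\lambda$-mass. In the piecewise polynomial case $O$ is semialgebraic, so it has finitely many components. Suppose instead that $P,\tilde P\ge0$. Let $J=(t_1,t_2)$ be a component with $\lambda(J)>0$ whose closure avoids $v(0)$ and $\tilde v(0)$, and let $E$ be an edge set for $J$. At levels in $J$ we have $\omega=-1$, so $\nu_E$ is carried by the two curves $a=-\rho_\pm(t)$. By Lemma~\ref{lem:pot}(ii), $\Phi_E$ is supported in the closed set
\[
Z=Z_+\setminus\{(a,t):t\in J,\ a>-\rho_-(t)\}.
\]
We apply Lemma~\ref{lem:pot}(iii) to $Z$ and distinguish three kinds of starting points.
\begin{itemize}
\item A path started at a level $\le t_1$ is stopped at a level $\le t_1$.
\item A path started on one of the two curves, at a level in $J$, has $\tau=0$ by (R).
\item A path started at a level $\ge t_2$ can remain in $Z$ below the level $t_2$ only by passing through $(-\rho_+(t_2),t_2)$, since $\rho_+(t_2)=\rho_-(t_2)$. By the Markov property and (R), it is then stopped at that point.
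\end{itemize}
Restricting (iii) to the levels in $J$ gives $\nu_E=0$ there, which contradicts \eqref{eq:sing}. So every component that carries mass has $v(0)$ or $\tilde v(0)$ in its closure, and there are at most four of these.

Now suppose that $\lambda(O)>0$, and let $J=(t_1,t_2)$ be the highest component that carries mass. Exchanging the two models if necessary, assume that $\rho<\tilde\rho$ on $J$. All the mass of $\mu+\tilde\mu$ at levels $\ge t_2$ lies on $\partial Z_+$, and so does the mass of $\tilde\mu$ at levels in $J$. From such points $\tau=0$, by (R). Lemma~\ref{lem:pot}(iii) with $Z=Z_+$ therefore gives, for every $E$,
\begin{equation}\label{eq:sweep}
\tilde\mu_E(\Gamma)=\int_{\R\times J}\mathbb P_p(Y_\tau\in \Gamma)\,d\mu_E(p),\qquad \Gamma\subset\R\times J .
\end{equation}
The starting points $p$ in this integral are interior to $Z_+$. Let $J'\subset J$ be an open interval. If the level of $p$ exceeds $\inf J'$, then the path from $p$ has positive probability of being stopped in $\{a>0\}\times J'$, and also in $\{a<0\}\times J'$.

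It follows from $\lambda(J)>0$ and \eqref{eq:sweep} that $\tilde\mu$ charges some open interval $J'$ with compact closure in $J$. We have $\tilde v(0)\notin J$ because $\tilde\rho>0$ on $J$. Apply Lemma~\ref{lem:edge} to the restriction of $\tilde\gamma$ to the levels in $J'$. Since $\tilde\kappa$ has constant sign on $J$, we obtain a set $E$ such that $\tilde\mu_E$ charges exactly one of $\{a>0\}\times J'$ and $\{a<0\}\times J'$. By \eqref{eq:sweep}, $\mu_E$ then charges the levels of $J$ above $\inf J'$. By \eqref{eq:sweep} again, $\tilde\mu_E$ charges both sets. This contradiction proves that $\lambda(O)=0$.

\paragraph{Recovery of the pairs}
In every dimension, $\mu$ and $\tilde\mu$ are now both carried by $\{|a|=\rho(v)\}$. By Lemma~\ref{lem:pot}(ii), each $\Phi_E$ is supported in $Z=\{|a|\le\rho(v)\}$. By (R), $\tau=0$ from every point of $\supp\nu_E$. So Lemma~\ref{lem:pot}(iii) reads $\nu_E=0$. Since $E$ is arbitrary, $\mu=\tilde\mu$.

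On $\{a\ne0\}$ the partner is given by $y-x=U(a,v)$, where $U(a,t)=v^{-1}(t)\,a/\kappa(t)$. Set $U=0$ for $a=0$, and define $\tilde U$ in the same way. The field $\psi=U-\tilde U$ is odd in $a$, vanishes for $a=0$, and is bounded $\mu$-a.e. Applying \eqref{eq:exch} in both models gives
\[
\int U\cdot\psi\,d\mu=-2\int x\cdot\psi\,d\mu=\int\tilde U\cdot\psi\,d\mu .
\]
Hence $U=\tilde U$ $\mu$-a.e., and $(x,y,a,v)$ has the same law in both models on $\{a\ne0\}$. This says that the triples coincide. If $P$ and $\tilde P$ do not vanish, then $a=0$ means $y=x$, and the two laws agree everywhere.\qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:B}
Constants $c,C$ depend only on $d,s,\Lambda$. Put $\sigma(x)=D(x)/\sqrt{\dt}$, so that the data are $z_i=a_i+\sigma(x_i)\xi_i$ with $|a_i|\le A:=2\sqrt d\,\Lambda$.

\paragraph{The estimator}
We condition on the pairing. Let $\eta=N^{-1/(d+2)}$, and partition $\Omega$ into $O(\eta^{-d})$ cubes $Q$ of side at most $\eta$, with centers $c_Q$. Let $p$ be the largest even integer not exceeding $c_1/\eps_N$.

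Call a quantity \emph{negligible} if its expectation is at most $(Cp/\dt)^{Cp}\eta$. Since $p\log(Cp/\dt)\le Cc_1\log N$, this bound is at most $\eta^{1/2}$ once $c_1$ is small. For $c_0$ small we then have $p\ge200$ and $\eta^{1/2}\le C\dt\,p^{-2s}$, because $\dt\ge N^{-c_0}$ and $p\le\log N$.

Choose $\tilde k\in\mathcal K_s$, $\tilde D\in\mathcal D$ and an involution that minimize
\[
\sum_Q\sum_{|\alpha|\le p}\Bigl|\frac1N\sum_{x_i\in Q}\bigl(z_i^\alpha-\E_\xi(\tilde a_i+\tilde\sigma(x_i)\xi)^\alpha\bigr)\Bigr| ,
\]
with $\tilde D=D$ in case (a). The estimator is $(\widehat k,\widehat D)=(\tilde k,\tilde D)$. We have $\operatorname{Var}z_i^\alpha\le(Cp/\dt)^p$ and $\eta^{-d/2}N^{-1/2}=\eta$. So the criterion is negligible at the true parameters, and hence at the minimizer.

Write $\langle\cdot\rangle$ for the average over $i$ and over an auxiliary Gaussian $\xi$. The sum over $Q$ and $\alpha$ of the differences between the true and the fitted moments $\langle\mathbf 1_Qz^\alpha\rangle$ is negligible. Replacing $\sigma(x_i),\tilde\sigma(x_i)$ by their values $\sigma_Q,\tilde\sigma_Q$ at $c_Q$ causes a negligible change. Set
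\[
\underline\sigma_Q=\min(\sigma_Q,\tilde\sigma_Q),\qquad\delta_Q^2=\sigma_Q^2-\underline\sigma_Q^2,\qquad\tilde\delta_Q^2=\tilde\sigma_Q^2-\underline\sigma_Q^2 .
\]
The Hermite polynomial $H_\alpha(z)=\E(z+i\underline\sigma_Q\xi)^\alpha$ has coefficients bounded by $(Cp/\dt)^p$, and $\E H_\alpha(b+\underline\sigma_Q\xi)=b^\alpha$. Therefore
\begin{equation}\label{eq:mom}
\sum_Q\sum_{|\alpha|\le p}\bigl|\langle\mathbf 1_Q\,(a+\delta_Q\xi)^\alpha\rangle-\langle\mathbf 1_Q\,(\tilde a+\tilde\delta_Q\xi)^\alpha\rangle\bigr|\quad\text{is negligible.}
\end{equation}

\paragraph{Upper bound for the diffusion}
Call $Q$ \emph{bad} if $\delta_Q$ or $\tilde\delta_Q$ exceeds $2A\sqrt{e/p}$. In the first case $\tilde\delta_Q=0$, and the first coordinates satisfy
\[
\E(a\cdot e_1+\delta_Q\,\xi\cdot e_1)^p\ge\delta_Q^p\,(p-1)!!\ge\delta_Q^p(p/e)^{p/2}\ge(2A)^p,\qquad(\tilde a\cdot e_1)^p\le A^p .
\]
The second case is symmetric. By \eqref{eq:mom}, the proportion of agents in bad cubes is negligible. On the other cubes $|D^2-\tilde D^2|\le C\dt/p+C\eta$. Hence $\E\,\mathcal E_D\le C\dt/p$.

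\paragraph{Upper bound for the drift}
Let $U(a)=k^{-1}(|a|)\,a/|a|$ and $q=\lfloor p/100\rfloor$. By Jackson's theorem there is an odd polynomial $\varphi$ of degree at most $q$ with $|\varphi-k^{-1}|\le Cq^{-s}$ on $[-2A,2A]$. The field $\psi(a)=\varphi(|a|)\,a/|a|$ is a polynomial. Define $\tilde U,\tilde\psi$ likewise, and set
\[
g(x,a)=|\psi(a)|^2-|\tilde\psi(a)|^2+4x\cdot(\psi(a)-\tilde\psi(a)).
\]
As a polynomial in $a$, $g$ has degree at most $p$ and coefficients bounded by $C^p$. Identity \eqref{eq:loss}, applied to the true and to the fitted pairing, gives
\[
\langle g(x,a)\rangle=\langle|\psi-U|^2(a)-|\tilde\psi-U|^2(a)\rangle,\qquad
\langle g(x,\tilde a)\rangle=\langle|\psi-\tilde U|^2(\tilde a)-|\tilde\psi-\tilde U|^2(\tilde a)\rangle\ge-Cq^{-2s}.
\]
Moreover $|\tilde k(r_i)-k(r_i)|\le\Lambda|U(a_i)-\tilde U(a_i)|$. Combining these facts, we obtain
\begin{equation}\label{eq:stab}
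\mathcal E_P\le Cp^{-2s}+C\,\bigl|\langle g(x,\tilde a)\rangle-\langle g(x,a)\rangle\bigr| .
\end{equation}
In case (a) we have $\delta_Q=\tilde\delta_Q=0$. After replacing $x$ by $c_Q$, \eqref{eq:mom} shows that the last term is negligible. So $\E\,\mathcal E_P\le Cp^{-2s}$.

In case (b) the bad cubes contribute a negligible amount. By \eqref{eq:mom} and \eqref{eq:stab}, the bound $\E\,\mathcal E_P\le C/p$ follows once we show that
\begin{equation}\label{eq:smooth}
|\E\,g(x,a+\delta\xi)-g(x,a)|\le C/p\qquad\text{for }|a|\le A,\quad\delta\le2A\sqrt{e/p}.
\end{equation}
On $\{|a|\le2A\}$, the function $g$ is within $Cp^{-2}$ of the same expression formed with $U$ and $\tilde U$. The latter has a Lipschitz gradient, because $k^{-1}$ and $\tilde k^{-1}$ are odd with bounded second derivatives. The symmetric event $\{\delta|\xi|\le A\}$ therefore contributes at most $C(\delta^2+p^{-2})$.

On the complementary event we have $|\xi|^2\ge p/(4e)$. Chebyshev's bound $|\varphi(r)|\le C\max(1,|r|/A)^q$ gives there
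\[
|g(x,a+\delta\xi)|\le C(1+\delta|\xi|/A)^{2q}\le Ce^{2q\delta^2|\xi|^2/A^2}\le Ce^{|\xi|^2/4}.
\]
This event contributes at most $Ce^{-cp}$, and \eqref{eq:smooth} follows. Since $p\asymp1/\eps_N$, all the upper bounds are proved.

\paragraph{Tools for the lower bounds}
Suppose that two models have the same $X^0$, that their data are within total variation $\frac12$, and that for every value of the estimator their two losses sum to at least $\ell$. Then the minimax risk is at least $\ell/4$. We need two estimates on total variation.

First, let $f_1,\dots,f_b$ be probability laws with $\chi^2(f_i\|f_l)\le\theta<1$ for all $i,l$, and let $f$ be their average. By \cite[Theorem 1.2]{HNW}, the mixture of $\bigotimes_if_{\pi(i)}$ over uniform permutations $\pi$ has $\chi^2$-divergence at most $10\theta^2/(1-\theta)$ from $f^{\otimes b}$. Taking $\theta=e^{1/100}-1$ gives the following.
\begin{itemize}
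\item[(T1)] For standard Gaussian laws whose means lie within $1/10$ of each other, the permutation mixture is within total variation $1/50$ of $f^{\otimes b}$.
\end{itemize}
Second, expansion of the likelihood ratio in Hermite polynomials gives the following.
\begin{itemize}
\item[(T2)] If the laws $\alpha,\beta$ on $\R$ have moments $\alpha_l,\beta_l$, and each is bounded or Gaussian with variance less than $1$, then $\TV(\alpha*G_1,\beta*G_1)^2\le\sum_l(\alpha_l-\beta_l)^2/l!$.
\end{itemize}
Let $m$ be the smallest even integer with $m\ge8/\eps_N$, and put $\ell_N=\log(\dt^{-1}\log N)$. Then $\log(m/\dt)\ge\ell_N+\log(8/\ell_N)\ge\ell_N/2$. Hence
\[
(\dt/m)^m\le N^{-4},\qquad m\asymp1/\min(\eps_N,1),\qquad 2^m=N^{o(1)} .
\]
In the constructions below, $c_2$ is a small constant. Agents not mentioned sit at the origin and meet nobody.

\paragraph{Lower bound with known diffusion}
Take $D\equiv1$, $h=1/(10(m+2))$, $\eps=c_2h^s$, and $\bar r_l=(l+1)h$ for $0\le l\le m$. Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. The odd functions given for $r\ge0$ by
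\[
k_\pm(r)=r\mp\eps\sum_l(-1)^l\chi\bigl((r-\bar r_l)/h\bigr)
\]
belong to $\mathcal K_s$.

Let $b=n_02^m$, where $n_0$ is the largest integer with $4b\le N$. Place $b$ agents, called \emph{hubs}, at each of the points $\pm\eps e_1$. Place $n_0\binom ml$ agents, called \emph{leaves} of index $l$, at each of the points $(\bar r_l+\eps)e_1$ and $(\bar r_l-\eps)e_1$. There are $b$ leaves of even index and $b$ of odd index. In the model with kernel $k_\pm$, the even leaves are matched uniformly at random to the hubs at $\mp\eps e_1$. Independently, the odd leaves are matched in the same way to the hubs at $\pm\eps e_1$.

A leaf of index $l$ at $re_1$ is at distance $r\pm(-1)^l\eps$ from its partner, and $k_\pm$ takes the value $r$ at this distance. So the leaves have the same deterministic drifts in both models. The drifts of each group of hubs are a random permutation of the positions of the even leaves in one model, and of the odd leaves in the other.

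These two sets of positions have the same moments of order less than $m$, because $\sum_l(-1)^l\binom mlf(l)=0$ for every polynomial $f$ of degree less than $m$. After normalizing the noise, the means lie in $[0,\sqrt{\dt}/10]\,e_1$. By (T2), the two averaged laws are within $(\dt/m)^{m/2}\le N^{-2}$ of each other. By (T1), the two data laws are within $2(2/50+bN^{-2})<\frac12$.

In each model, half of the leaves of index $l$ interact at distance exactly $\bar r_l$, where $|k_+-k_-|=2\eps$. The two losses therefore sum to at least $c\eps^2\asymp m^{-2s}$. This proves the lower bound in (a).

\paragraph{Lower bound with unknown diffusion}
The $m$-point Gauss quadrature for $N(0,1)$ is symmetric and reproduces the moments of order less than $2m$. Its higher even moments are smaller than the Gaussian ones. Its nodes satisfy $\sqrt{2/m}\le|w|\le2\sqrt m$. The lower bound holds because the reciprocal squares of the positive zeros of the $m$-th Hermite polynomial sum to $m/2$.

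Let $b=2\lfloor N/8\rfloor$. Choose $w_1,\dots,w_b$ among the nodes of the $d$-fold product rule, symmetrically under $w\mapsto-w$, so that the frequency of each node is within $2/b$ of its weight. A \emph{star} with center $o$ and scale $\delta$ consists of $b$ hubs at $o$ and of leaves at the points $o+\delta w_i$. We use two stars, with centers $\pm e_1/2$ and scales $\delta_0=c_2/\sqrt m$ and $\delta_0/2$.
\begin{itemize}
\item In the first model, $k(r)=r/2$ and $D\equiv1$. Each leaf meets an opposite leaf of its star, and the hubs meet nobody.
\item In the second model, $k(r)=r$, and the leaves of each star are matched uniformly at random to its hubs. Near each center,
\[
D(x)^2=1-\dt\,\delta^2\Bigl(1-\frac{|x-o|}{\delta\sqrt{2/m}}\Bigr)_+,
\]
and $D=1$ elsewhere. The Lipschitz constant of $D^2$ is at most $c_2$, so $D\in\mathcal D$.
\end{itemize}
In both models the leaf at $o+\delta w_i$ has drift $-\delta w_i$ and $D=1$. So only the hubs distinguish the models.

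Fix one star. Divide the increments $z$ of its hubs by $\sigma=(\dt^{-1}-\delta^2)^{1/2}$, and put $\beta=\delta/\sigma$, so that $\beta^2\le2c_2^2\dt/m$. In the first model the rescaled increments are independent with law $N(0,(1+\beta^2)I)$. In the second they form a permutation mixture of standard Gaussians with means $\beta w_i$, which lie within $1/10$ of each other.

Let $f$ be the average of these Gaussians, and let $f_0$ be the mixture with the exact quadrature weights. Convexity gives $\chi^2(N(\beta w,I)\|f_0)\le e^{1/100}-1$ for every node $w$. Hence $\chi^2(f\|f_0)\le C(m^d/b)^2$, and $\TV(f^{\otimes b},f_0^{\otimes b})=o(1)$. Applying (T2) in each coordinate gives
\[
\TV\bigl(f_0,N(0,(1+\beta^2)I)\bigr)\le d\Bigl(\sum_{l\ge2m}\beta^{2l}\Bigr)^{1/2}\le CN^{-4}.
\]
Together with (T1), this shows that the two data laws are within $2/50+o(1)<\frac12$.

The distances $\delta_0|w_i|$ occur in the smaller star of the first model and in the larger star of the second. At these distances the two kernels differ by $\delta_0|w_i|/2$, and $b^{-1}\sum_i|w_i|^2=d+o(1)$. So the two losses $\mathcal E_P$ sum to at least $c\delta_0^2\asymp1/m$. Finally, the values of $D^2$ differ by $\dt\,\delta_0^2$ at $b$ hubs, so the two losses $\mathcal E_D$ sum to at least $c\dt/m$. This proves the lower bounds in (b).\qed

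\end{document}
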